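\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{A Data-Rate Theorem for Uncertain Discrete-time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to an additive logarithmic term, how many bits per step are needed to robustly stabilize a discrete-time linear system by state feedback. The uncertainty may be matched or mismatched, and it obeys a sum quadratic constraint with a positive definite weight. We assume that the plant is controllable from the uncertainty input and that the associated game Riccati equation has a stabilizing solution. That solution defines a log-determinant program with value $\R$. Every robustly stabilizing controller, event-triggered or not, needs at least $\R$ bits per step. A zero-delay variable-length code achieves $\R+O(\log(2+m+\R))$, where $m$ is the number of control inputs. The implied constant is absolute, so the gap has no other dependence on the order of the plant or on its robustness margin. The upper bound also holds for the smaller class of time-varying norm-bounded parametric uncertainty. For that class, a lower bound that matches up to logarithmic terms is proved for two families of fully actuated plants.
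\end{abstract}

\begin{IEEEkeywords}
Data-rate theorem, discrete-time robust control, mismatched uncertainty, event-triggered control, Riccati equation.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

A networked controller has an inexact model of its plant, and it learns the state through a link of limited capacity. Tripathy, Kar and Paul \cite{tkp} treat both difficulties for a discrete-time plant with mismatched norm-bounded uncertainty. They compute a gain from a Riccati equation and transmit the state only when an event condition is met. Their conditions are sufficient ones, and they do not show how little information would be enough.

For a known plant the answer is the data-rate theorem of Nair and Evans \cite{ne} and of Tatikonda and Mitter \cite{tm}: the least rate is $\sum_i\log^+|\lambda_i(A)|$ bits per step. For uncertain plants the answers have been partial. Phat et al. \cite{phat} give sufficient conditions for stabilization over a finite-capacity channel. Martins, Dahleh and Elia \cite{mde} study the trade-off between rate and robustness, mainly for first-order plants. Okano and Ishii \cite{oi} derive a necessary rate and a sufficient rate for single-input plants with interval parameters, and the two differ in general for plants of higher order. Recently Malik, Kostina and Hassibi \cite{mkh} bounded the rate needed in a scalar $H_\infty$ problem. Bounds that agree up to a small additive term are known for multivariable plants with stochastic noise and quadratic cost \cite{tem,kh}. To our knowledge there is no such result for robust stabilization.

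The present paper proves one. It takes up the suggestion, made at the end of \cite{tkp}, to treat the design as a game between two inputs. The plant is
\begin{equation}\label{plant}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\mathbb{R}^n,\quad u_k\in\mathbb{R}^m,
\end{equation}
where $w$ is the output of the uncertainty.

\subsection*{Highlights of contributions}
Items (i) and (ii) concern uncertainty that obeys the sum quadratic constraint (\ref{sqc}). They need the controllability and Riccati conditions of Assumption \ref{as}.
\begin{description}
\item[(i)] The least rate for robust stabilization lies between $\R$ and $\R+C_0\log(2+m+\R)$, where $\R$ is given by (\ref{prog}) and $C_0$ is an absolute constant. The lower bound covers all causal controllers and counts the information carried by event times. For many copies of a plant coupled through the uncertainty, the rate per copy tends exactly to $\R$.
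\item[(ii)] A min--max theorem identifies $\R$ with the fastest volume growth that the uncertainty can impose on the estimation error by linear feedback.
\item[(iii)] For a parametric perturbation $\|\Delta_k\|\le\delta<1$ of the state matrix, at least $\sum_i\log^+\big(|\lambda_i(A)|/(1-\delta)\big)-C_0\log\big(2n/(1-\delta)\big)$ bits are needed. This is tight up to logarithmic terms if $B=I$ and $A$ either is normal or has no singular value below $1-\delta$.
\end{description}

\subsection*{Notation \& Definitions}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^TPx$. Symmetric matrices are compared in the semidefinite order. The function $\log$ has base $2$, and $\log^+=\max(\log,0)$. A determinant on the zero space equals $1$. The symbol $C_0$ denotes an absolute constant, which may change from line to line.

\begin{mydef}\label{d1}
Let $F>0$. A trajectory of (\ref{plant}) is \emph{admissible} if $\|x_0\|\le1$ and
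\begin{equation}\label{sqc}
b_T:=\sum_{k<T}\big(\|x_k\|_F^2-\|w_k\|^2\big)\ge0\quad\text{for all }T.
\end{equation}
A \emph{controller} is any sequence of maps $(x_0,\dots,x_k)\mapsto u_k$. It is \emph{robustly stabilizing} if $\sum_k\|x_k\|^2$ is uniformly bounded over its admissible trajectories.
\end{mydef}

\begin{mydef}
Let $N_T$ be the number of distinct strings $(u_0,\dots,u_{T-1})$ that a controller produces on admissible trajectories. Its \emph{rate} is $\limsup_T T^{-1}\log N_T$. The infimum of the rate over robustly stabilizing controllers is denoted by $R^*$.
\end{mydef}

If the actuator learns about the state only through a digital link, then $N_T$ is at most the number of possible records of that link. A lower bound on $R^*$ therefore applies to every encoder and triggering rule.

\section{Robust Control Design}\label{sec2}

\emph{System Description:} Condition (\ref{sqc}) is the discrete-time form of the integral quadratic constraints of \cite{pus}. It holds whenever $w$ is produced from $F^{1/2}x$ by a causal, possibly nonlinear, system of $\ell_2$ gain at most one. In particular it holds for the \emph{parametric} uncertainty of \cite{tkp},
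\begin{equation}\label{par}
w_k=\Delta_kx_k,\qquad \Delta_k^T\Delta_k\le F,
\end{equation}
which is equivalent to $\|w_k\|\le\|x_k\|_F$ for each $k$. The choice $D=B$ gives matched uncertainty, and $D=I$ gives the mismatched model of \cite{tkp}. We write $R^*_p$ for the least rate when (\ref{par}) replaces (\ref{sqc}) in Definition \ref{d1}. Clearly $R_p^*\le R^*$.

\subsubsection*{Robust control problem}
We assume the usual Riccati condition for the state-feedback $H_\infty$ problem with unlimited information \cite{bb}.

\begin{assm}\label{as}
The matrix $B$ has full column rank, $F>0$, and $(A,D)$ is controllable. There is $P>0$ with $H:=I-D^TPD>0$ such that, for
\[
J=(I-DD^TP)^{-1},\qquad \tilde P=PJ,\qquad \Theta=B^T\tilde PB,\qquad K=-\Theta^{-1}B^T\tilde PA,
\]
the matrix $A_*=J(A+BK)$ is Schur stable and
\begin{equation}\label{ric}
P=F+A^T\tilde P(A+BK).
\end{equation}
\end{assm}

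\subsubsection*{Optimal control approach}
Measure the two inputs from their optimal values in the game:
\[
z=\Theta^{1/2}(u-Kx),\qquad v=H^{1/2}\big(w-H^{-1}D^TP(Ax+Bu)\big).
\]
Completing the square first in $w$ and then in $u$ gives, along every trajectory,
\begin{gather}
\|x_{k+1}\|_P^2-\|x_k\|_P^2+b_{k+1}-b_k=\|z_k\|^2-\|v_k\|^2,\label{id}\\
x_{k+1}=\tilde Ax_k+\tilde Bu_k+\tilde Dv_k,\qquad z_k=\Theta^{1/2}u_k-\tilde Cx_k,\label{til}
\end{gather}
where $\tilde A=JA$, $\tilde B=JB$, $\tilde D=DH^{-1/2}$ and $\tilde C=\Theta^{1/2}K$. The quantity that governs the rate is
\begin{equation}\label{prog}
\R=\inf\left\{\frac12\log\frac{\det M}{\det S}\ :\ 0<S\le M,\ \
\begin{bmatrix}A&D\end{bmatrix}^T(P+S)\begin{bmatrix}A&D\end{bmatrix}\le
\begin{bmatrix}P+M-F&0\\0&I\end{bmatrix}\right\}.
\end{equation}
The matrices $S$ and $M$ will weight the estimation error before and after a message is received.

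It is convenient to study (\ref{prog}) for an arbitrary system $(\hat A,\hat D,\hat C)$. Let its \emph{value} be the infimum of $\frac12\log(\det M/\det S)$ over all $0<S\le M$ such that
\begin{equation}\label{lmi}
\|\hat Cq\|^2+\|\hat Aq+\hat Dv\|_S^2\le\|q\|_M^2+\|v\|^2\quad\text{for all }q,v.
\end{equation}
By (\ref{id}) with $x_k=q$ and $u_k=0$, the number $\R$ is the value of $(\tilde A,\tilde D,\tilde C)$.

A \emph{dissipative triple} $(\U,L,G)$ for $(\hat A,\hat D,\hat C)$ consists of a subspace $\U$, a linear map $L$ on $\U$ and a quadratic form $G\ge0$ on $\U$, such that $A_L=(\hat A+\hat DL)|_\U$ maps $\U$ into itself and
\begin{equation}\label{trip}
\|Lq\|^2+\|A_Lq\|_G^2\le\|q\|_G^2+\|\hat Cq\|^2\quad\text{for all }q\in\U.
\end{equation}

Finally, let $\Pi$ be the quotient map by the unobservable subspace of $(\tilde C,\tilde A)$. The \emph{reduced system} is the one induced by (\ref{til}) on $\Pi x$. It is observable. It is also controllable from $v$, because $\tilde A=A+D(H^{-1}D^TPA)$.

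\begin{thrm}\label{t1}
Let $\hat C$ have $m$ rows.
\begin{description}
\item[(a)] For every dissipative triple, $\log|\det A_L|$ is at most the value of $(\hat A,\hat D,\hat C)$.
\item[(b)] If $(\hat A,\hat D,\hat C)$ is controllable and observable, then some triple gives equality in (a). Moreover the value is attained at a pair with $\rank(M-S)\le m$.
\item[(c)] Under Assumption \ref{as}, the value of the reduced system is $\R$.
\end{description}
\end{thrm}
\begin{proof}
See Appendix \ref{A1}.
\end{proof}

\noindent\textbf{Problem Statement:} Determine $R^*$ from $(A,B,D,F)$.\\
\emph{Proposed solution:} A minimizing pair $(S,M)$ is turned into a code. A maximizing triple $(\U,L,G)$ is turned into an admissible uncertainty that defeats every controller of rate less than $\R$.

\section{Main theoretical Results}\label{sec3}

\begin{thrm}\label{t2}
Under Assumption \ref{as},
\[
\R\ \le\ R^*\ \le\ \R+C_0\log(2+m+\R).
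\]
The upper bound is achieved by a zero-delay variable-length prefix code. On every admissible trajectory this code sends at most $T\big(\R+C_0\log(2+m+\R)\big)+O(1)$ bits in the first $T$ steps.
\end{thrm}

The proof uses two lemmas. The first shows that the uncertainty can always add $\|x\|_P^2$ to $b$ with a fixed input sequence, whatever the controller does.

\begin{lem}\label{l1}
Given $x_k$, put $\bar x_j=A_*^{j-k}x_k$ and $\bar w_j=D^TP\bar x_{j+1}$ for $j\ge k$. Then $\sum_{j\ge k}\|\bar w_j\|^2\le c_*\|x_k\|^2$, where $c_*$ depends only on the plant. If $w_j=\bar w_j$ for $j\ge k$ and the state stays bounded, then for any control inputs
\[
\sum_{j\ge k}\big(\|x_j\|_F^2-\|\bar w_j\|^2\big)\ge\|x_k\|_P^2 .
\]
\end{lem}
\begin{proof}
The first claim holds because $A_*$ is Schur stable. The definition of $K$ and (\ref{ric}) give $B^TP\bar x_{j+1}=0$ and $P\bar x_j=F\bar x_j+A^TP\bar x_{j+1}$. Hence
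\[
\bar x_j^TPx_j-\bar x_{j+1}^TPx_{j+1}=\bar x_j^TFx_j-\|\bar w_j\|^2 ,
\]
and so $\sum_{j\ge k}(\bar x_j^TFx_j-\|\bar w_j\|^2)=\|x_k\|_P^2$. This also holds with $\bar x$ in place of $x$, since $\bar x$ is the trajectory for $u_j=K\bar x_j$. Subtract the second identity from twice the first, and use $\|x_j\|_F^2\ge2\bar x_j^TFx_j-\|\bar x_j\|_F^2$.
\end{proof}

\begin{lem}\label{l2}
An ellipsoid in $\mathbb{R}^r$ with semi-axes $a_1,\dots,a_r\ge1$ can be covered by $N$ unit balls, where $\log N\le V+C_0\log(2+r+V)$ and $V=\sum_i\log a_i$.
\end{lem}
\begin{proof}
See Appendix \ref{A2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write the reduced system as $\xi_{k+1}=\hat A\xi_k+\hat Bu_k+\hat Dv_k$ and $z_k=\Theta^{1/2}u_k-\hat C\xi_k$, with $\xi=\Pi x$. Both halves of the proof use a prediction $\mu_k$ of $\xi_k$ and a correction $c_k$:
\begin{equation}\label{err}
\mu_{k+1}=\hat A(\mu_k+c_k)+\hat Bu_k,\qquad e_k=\xi_k-\mu_k,\qquad q_k=e_k-c_k .
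\end{equation}
These give $e_{k+1}=\hat Aq_k+\hat Dv_k$.

\medskip
\emph{Lower bound.} Assume $\R>0$ and fix a robustly stabilizing controller. By Theorem \ref{t1} the reduced system has a dissipative triple with $|\det A_L|=2^{\R}$.

\emph{Step 1: a starting history.} Fix a unit vector $x_0$ and put $\beta=\|x_0\|_F^2/2$. Call a finite admissible history $(x_0,\dots,x_T)$ \emph{good} if $b_T>\beta$. The choice $w_0=0$ gives a good history, and appending $w=0$ preserves goodness. Thus the supremum of $\sum_{k<T}\|x_k\|^2$ over good histories is finite.

Put $\eta_1=\beta/(\|P\|+c_*)$, and let $\eta\in(0,\eta_1]$ be a small number to be fixed in Step 3. Choose a good history, of length $t$, whose sum is within less than $\eta$ of the supremum. Then
\begin{equation}\label{small}
\sum_{t\le k\le T}\|x_k\|^2<\eta\quad\text{for every good extension of length }T.
\end{equation}

\emph{Step 2: the uncertainty.} Let $\omega$ range over a small ball about the origin of $\U$, and put $t_1=t+n$. By controllability we can choose $w_t,\dots,w_{t_1-1}$, linear in $\omega$, whose contribution to $\xi_{t_1}$ through (\ref{plant}) equals $\omega$. Take the ball so small that
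\begin{equation}\label{ball}
\|\omega\|_G^2\le\eta,\qquad \|\omega\|_G^2+\sum_{t\le k<t_1}\|w_k\|^2<b_t-\beta .
\end{equation}
The history up to $t_1$ is then good. Put $\mu_{t_1}=\xi_{t_1}-\omega$, so that $e_{t_1}=\omega$. The vector $\mu_{t_1}$ depends on $\omega$ only through the control inputs.

For $k\ge t_1$, let $c_k$ be the least-norm minimizer over $\U$ of
\[
\varphi_k(e)=\|e\|_G^2+\|\Theta^{1/2}u_k-\hat C(\mu_k+e)\|^2,
\]
and choose $w_k$ so that $v_k=Lq_k$. Then $e_{k+1}=A_L(e_k-c_k)\in\U$, and $\mu_k$ and $c_k$ are functions of the control inputs alone. Since $\varphi_k$ is a nonnegative quadratic function minimized at $c_k$, inequality (\ref{trip}) gives
\begin{equation}\label{fin}
\|e_k\|_G^2+\|z_k\|^2=\varphi_k(e_k)\ge\|q_k\|_G^2+\|\hat Cq_k\|^2\ge\|v_k\|^2+\|e_{k+1}\|_G^2 .
\end{equation}
By (\ref{id}), (\ref{fin}) and (\ref{ball}), the quantity $\Omega_k=b_k+\|x_k\|_P^2-\|e_k\|_G^2$ satisfies
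\begin{equation}\label{om}
\Omega_k\ge\Omega_{t_1}>\beta\qquad(k\ge t_1).
\end{equation}

\emph{Step 3: admissibility.} We show by induction that, for each $k\ge t_1$, the history up to $k$ is admissible and $\|x_k\|^2\le\eta_1$. For $k=t_1$ this follows from (\ref{small}).

Suppose it holds at $k$, and consider the alternative continuation given by Lemma \ref{l1}. By (\ref{om}), $b_k>\beta-\|P\|\eta_1=c_*\eta_1$, so this continuation is admissible. Its state is therefore square summable. By the lemma, $b_T$ tends along it to a limit of at least $b_k+\|x_k\|_P^2>\beta$. So it is good for large $T$, and (\ref{small}) yields
\[
\sum_{t\le j\le k}\|x_j\|^2<\eta,\qquad \|Ax_k+Bu_k+D\bar w_k\|^2<\eta .
\]
The input $u_k$ is the same in both continuations. As $B$ is injective, $u_k$ and $z_k$ are $O(\sqrt\eta)$. Also $b_k-b_{t_1}\le\|F\|\eta$, so (\ref{om}) and (\ref{ball}) give $\|e_k\|_G^2\le(\|F\|+\|P\|+1)\eta$. By (\ref{fin}), $v_k=O(\sqrt\eta)$, and by (\ref{til}), $\|x_{k+1}\|^2=O(\eta)$.

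These constants depend only on the plant, so $\eta$ can be fixed in advance to ensure $\|x_{k+1}\|^2\le\eta_1$. Then (\ref{om}) gives $b_{k+1}>0$, which completes the induction.

\emph{Step 4: counting.} We finish with the classical volume argument \cite{ne,tm}. Suppose $\omega$ and $\omega'$ lead to the same string $(u_0,\dots,u_{T-1})$. They then lead to the same $\mu_k$ and $c_k$, so
\[
A_L^{T-t_1}(\omega-\omega')=\xi_T-\xi_T' .
\]
The right side is bounded by Step 3. Hence the parameters that share a string lie in a subset of $\U$ of volume $O(2^{-\R T})$. At most $N_T$ such sets cover a fixed ball, so the rate is at least $\R$.

\medskip
\emph{Upper bound.} For small $\epsilon>0$ the value $\R_\epsilon$ of $(\hat A,(1+\epsilon)\hat D,\hat C)$ is at most $\R+1$. To see this, add $(2\epsilon+\epsilon^2)\hat D\hat D^T$ to $Y$ in the equivalent form (\ref{dual}) of the constraint. Take a minimizing pair for this system with $r=\rank(M-S)\le m$. It satisfies
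\begin{equation}\label{lmie}
\|\hat Cq\|^2+\|\hat Aq+\hat Dv\|_S^2\le\|q\|_M^2+(1+\epsilon)^{-2}\|v\|^2 .
\end{equation}
Choose coordinates in which $M=I$ and $S=\diag(a_1^{-2},\dots,a_r^{-2},1,\dots,1)$, so that $\sum_i\log a_i=\R_\epsilon$. A superscript $a$ denotes the projection on the first $r$ coordinates. Both ends of the link run (\ref{err}) from $\mu_0=0$, and the actuator applies $u_k=\Theta^{-1/2}\hat C(\mu_k+c_k)$. Thus $z_k=-\hat Cq_k$. If $r=0$, then $c_k=0$ and nothing is sent.

\emph{Step 5: the code.} For $r\ge1$ we use an adjustable scale, as in \cite{bl}. Put $g=1+1/r$, and let $j_*$ be the least integer for which $\lambda=g^{-j_*}$ satisfies $\lambda^2\le1/(r+1)$. Then $j_*=O(r\log(r+1))$. Let $s_{-1}=1$ and $s_k=\lambda g^{j_k}s_{k-1}$, where $j_k$ is the least nonnegative integer that makes $s_k\ge\|e_k^a\|_S$.

Fix a covering, from Lemma \ref{l2}, of $\{e^a:\|e^a\|_S\le1\}$ by balls of radius $g^{-3/2}$. The sensor sends $j_k$ and the index of a ball that contains $e_k^a/s_k$. The correction $c_k$ is $s_k$ times the centre of that ball. We have $s_k^2\le\lambda^2s_{k-1}^2+g^2\|e_k^a\|_S^2$ and $1-\lambda^2\ge1/g$. Therefore
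\[
\sum_{k<T}\|q_k^a\|^2\le g^{-3}\sum_{k<T}s_k^2\le1+\sum_{k<T}\|e_k^a\|_S^2 .
\]
The other coordinates of $q_k$ and $e_k$ agree, so $\sum_{k<T}\|q_k\|_M^2\le1+\sum_{k<T}\|e_k\|_S^2$.

\emph{Step 6: stability and length.} Summing (\ref{lmie}) and (\ref{id}), and using $b_T\ge0$, we obtain
\[
\|e_T\|_S^2+\sum_{k<T}\|z_k\|^2\le1+\|e_0\|_S^2+(1+\epsilon)^{-2}\sum_{k<T}\|v_k\|^2,\qquad
\sum_{k<T}\|v_k\|^2\le\|x_0\|_P^2+\sum_{k<T}\|z_k\|^2 .
\]
Hence $\sum\|z_k\|^2$, $\sum\|v_k\|^2$ and $\sup\|e_k\|$ are uniformly bounded. Since $x_{k+1}=A_*x_k+\tilde B\Theta^{-1/2}z_k+\tilde Dv_k$, so is $\sum\|x_k\|^2$.

The scales $s_k$ are bounded as well, which gives $\sum_{k<T}j_k\le Tj_*+O(1)$. The Elias prefix code sends $j_k$ in at most $2\log(1+j_k)+1$ bits. By concavity the total is at most $T(2\log(1+j_*)+1)+O(1)$. Finally $r\log g^{3/2}\le3$, so Lemma \ref{l2} applies with $V\le\R+4$. Each index therefore takes at most $\R+C_0\log(2+m+\R)$ bits.
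\end{proof}

\begin{cor}\label{c1}
Let Assumption \ref{as} hold.
\begin{description}
\item[(a)] Let $R_N^*$ be the least rate for $N$ copies of the plant under one joint constraint (\ref{sqc}). Then $R_N^*=N\R+O(\log N)$.
\item[(b)] Suppose a robustly stabilizing event-triggered controller sends at most $\alpha T+o(T)$ packets of $\ell$ bits in $T$ steps, uniformly over admissible trajectories and at most one per step. Suppose the inputs are determined by the packets and their times. Then $\alpha\ell+h_2(\min(\alpha,\frac12))\ge\R$, where $h_2$ is the binary entropy.
\end{description}
\end{cor}
\begin{proof}
Direct sums of optimal pairs and of optimal triples show that $N$ copies have value $N\R$, which gives (a). In (b), $N_T\le\sum_{j\le\alpha T+o(T)}\binom Tj2^{\ell j}$.
\end{proof}

For matched uncertainty there is an explicit bound.

\begin{cor}\label{c2}
Let Assumption \ref{as} hold with $D=B$, and put $W=B^TPB$. Then
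\[
\R\ge\log|\det A|-\log\det(I-W^{1/2}).
\]
\end{cor}
\begin{proof}
Here $H=I-W$, $\Theta=W(I-W)^{-1}$ and $K=-W^{-1}B^TPA$. The triple $(\mathbb{R}^n,-\tilde C,0)$ is dissipative, and it has $A_L=\big(I+B(I-W)^{-1}(I+W^{-1/2})B^TP\big)A$. The determinant of this matrix is $\det A/\det(I-W^{1/2})$. Apply Theorem \ref{t1}(a).
\end{proof}

The lower bound in Theorem \ref{t2} uses an uncertainty with memory. The next result gives lower bounds for the parametric class (\ref{par}).

\begin{thrm}\label{t3}
Let $D=I$, $F>0$, $E=F^{1/2}$ and $\delta=\|E\|<1$. Put $\gamma=C_0\log\big(2n/(1-\delta)\big)$ and
\[
R_1=\log|\det A|-\log\det(I-E),\qquad R_2=\sum_i\log^+\frac{|\lambda_i(A)|}{1-\delta}.
\]
\begin{description}
\item[(a)] For all $A$ and $B$, $R_p^*\ge R_1-\gamma$. If $F=\delta^2I$, then $R_p^*\ge R_2-\gamma$.
\item[(b)] Let $B=I$. If $A^TE(I-E)^{-1}A\ge E(I-E)$, then $\R=R_1$. If $F=\delta^2I$ and $A$ is normal, then $\R=R_2$. In both cases
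\[
\R-\gamma\le R_p^*\le\R+C_0\log(2+n+\R).
\]
\end{description}
\end{thrm}
\begin{proof}
See Appendix \ref{A3}.
\end{proof}

\begin{remark}
The construction of the triple in Appendix \ref{A1} uses only first-order optimality. By Theorem \ref{t1}(a), every local minimizer of the program for the reduced system is therefore global.
\end{remark}

\begin{remark}
For a controllable plant with $D=B$, the Riccati condition in Assumption \ref{as} is necessary even against (\ref{par}). Let $P>0$ solve the LQ Riccati equation with state weight $F$ and no input weight, let $K$ be its gain, and put $W=B^TPB$. If $W<I$, this $P$ satisfies Assumption \ref{as}, because $B^TP(A+BK)=0$. In all cases
\[
\|x_{k+1}\|_P^2=\|x_k\|_P^2-\|x_k\|_F^2+\|u_k-Kx_k+w_k\|_W^2 .
\]
If $\|W\|\ge1$, take $w_k$ of length $\|x_k\|_F$ along a top eigenvector of $W$, with the sign that makes the cross term nonnegative. Then $\|x_k\|_P$ never decreases, whatever the controller does. This is a worst-case analogue of the uncertainty threshold principle \cite{akg}.
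\end{remark}

\subsection*{Comparison with existing results}
The designs in \cite{tkp,phat} give sufficient conditions. Theorem \ref{t2} adds a converse for all controllers, and its two bounds nearly agree for plants of any order and with any number of inputs. The bounds of \cite{oi} concern parametric uncertainty. For first-order plants they are finer than Theorem \ref{t3}, whose logarithmic terms are significant when $n=1$.

The closest analogues of Theorem \ref{t2} are the stochastic results of \cite{tem,kh}, in which the noise has a fixed law. Here the uncertainty reacts to the estimation error, and Theorem \ref{t1} describes its worst reaction. A factor of the type $1/(1-\delta)$ already occurs in the Brunn--Minkowski bounds for additive disturbances \cite{nfze,trz}. Minimization of a volume ratio over metrics is used for remote observation in \cite{kmp}. Building a worst-case perturbation from a dual matrix follows the idea of Rantzer's proof of the KYP lemma \cite{ran}. Lemma \ref{l2} is a non-asymptotic form of the covering estimates of Dumer, Pinsker and Prelov \cite{dpp}, and its proof uses Rogers' random covering \cite{rog} with a Gaussian test channel.

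\section{Numerical Examples and comparative studies}\label{sec4}
Take the nominal plant of \cite{tkp}, namely $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$, now with $F=\delta^2I$. Its eigenvalues are $\pm1$, so the classical data-rate bound is zero.

\emph{Matched case.} Let $D=B$ and $\rho=\sqrt2\,\delta<1$. Then $P=\diag(\delta^2,2\delta^2)$. The pair $S=\rho(1-\rho)I$, $M=\diag\big(\rho/(1-\rho),\,\rho(1-\rho)\big)$ is feasible in (\ref{prog}) and meets the bound of Corollary \ref{c2}. Hence
\[
\R=-\log(1-\sqrt2\,\delta).
\]

\emph{Mismatched case.} Let $D=\left[\begin{smallmatrix}1\\0\end{smallmatrix}\right]$ and $\delta<1$. Put $\rho=\delta\sqrt{2-\delta^2}$ and $p=\rho^2/(1-\delta^2)$. Then $P=\diag(\delta^2,p)$. The pair $S=(p/\rho)\diag(1-\rho,1)$, $M=(p/\rho)\diag(1+\rho,1)$ is feasible. The triple $\U=\mathbb{R}^2$, $L=[\,0\ \ \sqrt p\,]$, $G=\diag(0,p)$ is dissipative. They give the same number, so
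\[
\R=\log\frac{1+\delta\sqrt{2-\delta^2}}{1-\delta^2}.
\]

The table lists $\R$ in bits per step. Each entry is a lower bound for one plant and the limiting rate per copy in Corollary \ref{c1}(a). For this plant the matched uncertainty is the more expensive one.
\begin{center}
\begin{tabular}{l|ccc}
&$\delta=0.1$&$\delta=0.5$&$\delta=0.7$\\\hline
matched&0.22&1.77&6.64\\
mismatched&0.20&1.15&1.87
\end{tabular}
\end{center}

As a parametric example, let $A$ be $3$ times an orthogonal matrix, with $B=D=I$ and $\|\Delta_k\|\le\frac12$. The nominal plant needs $\log3\approx1.58$ bits per state variable, and the worst known constant perturbation needs $\log3.5\approx1.81$. By Theorem \ref{t3}, the time-varying uncertainty needs $\log6\approx2.58$ as $n\to\infty$.

\section{Conclusion}\label{sec5}
Under Assumption \ref{as}, the least data rate for robust stabilization against a sum quadratic constraint is given by one Riccati equation and one log-determinant program. The error is at most $C_0\log(2+m+\R)$ bits per step, and event triggering cannot go below $\R$.

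For purely parametric uncertainty we have shown that $\R$ is the right rate, up to logarithmic terms, only for the fully actuated plants of Theorem \ref{t3}(b). The parametric rate for general $B$ remains open, as does the extension to output feedback.

\appendices
\section{}\label{A1}
\begin{proof}[Proof of Theorem \ref{t1}]
Inequality (\ref{lmi}) says that $\left[\begin{smallmatrix}S^{1/2}\hat AM^{-1/2}&S^{1/2}\hat D\\ \hat CM^{-1/2}&0\end{smallmatrix}\right]$ is a contraction. Transposing, and writing $Y=S^{-1}$ and $Z=M^{-1}$, the constraints become $0<Z\le Y$ and
\begin{equation}\label{dual}
\begin{bmatrix}\hat A\\ \hat C\end{bmatrix}Z\begin{bmatrix}\hat A\\ \hat C\end{bmatrix}^T+\begin{bmatrix}\hat D\hat D^T&0\\0&0\end{bmatrix}\le\begin{bmatrix}Y&0\\0&I\end{bmatrix}.
\end{equation}
The cost is $\frac12\log(\det Y/\det Z)$. We also use the following fact about forms $0<S\le M$: the ratio $\det M/\det S$ does not increase if both are restricted to a subspace, or if the same form $G\ge0$ is added to both. The first statement follows from eigenvalue interlacing, and the second from $(S+G)^{-1}\le S^{-1}$.

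\emph{Part (a).} Put $v=Lq$ in (\ref{lmi}) and add (\ref{trip}). This gives $\|A_Lq\|_{S+G}\le\|q\|_{M+G}$ on $\U$. By the fact above, $|\det A_L|^2\le\det M/\det S$.

\emph{Part (b), attainment.} The constraints hold strictly when $S$ is a small multiple of $I$ and $M$ is a large one. If a feasible pair has cost at most $R$, then $M\le4^RS$. Hence (\ref{lmi}) gives
\[
\|\hat Aq+\hat Dv\|_S\le2^R\|q\|_S+\|v\|,\qquad \|\hat Cq\|^2+\|\hat Aq\|_S^2\le4^R\|q\|_S^2 .
\]
Iterating the first inequality bounds $S$ above, by controllability. Iterating the second bounds $S$ below by a positive definite matrix, by observability. So the set of minimizers is nonempty and compact.

\emph{Part (b), rank.} Choose a minimizer with the largest trace of $Z$, and suppose $\rank(Y-Z)>m$. Then the range of $Y-Z$ contains some $y\ne0$ with $\hat Cy=0$. For small $t>0$ the pair $(Y+t\hat Ayy^T\hat A^T,\ Z+tyy^T)$ is feasible. Its cost exceeds the old one by
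\[
\tfrac12\log(1+ty^T\hat A^TY^{-1}\hat Ay)-\tfrac12\log(1+ty^TZ^{-1}y).
\]
This is at most zero, because $\hat A^TS\hat A\le M$. We have found a minimizer with a larger trace, which is a contradiction. So $\rank(M-S)=\rank(Y-Z)\le m$.

\emph{Part (b), the triple.} If the value is zero, take $\U=\{0\}$. Otherwise consider a minimizer. The constraints $S\le M$ and (\ref{lmi}) are affine in $(S,M)$ and strictly feasible, so they have Lagrange multipliers $X\ge0$ and $\Gamma\ge0$ for the objective $\ln\det M-\ln\det S$. Write
\[
\Gamma=\begin{bmatrix}V_q\\V_v\end{bmatrix}\begin{bmatrix}V_q\\V_v\end{bmatrix}^T,\qquad V_e=\hat AV_q+\hat DV_v,\qquad \Sigma=V_qV_q^T,\qquad \Sigma'=V_eV_e^T .
\]
The optimality conditions are
\[
M^{-1}=X+\Sigma,\qquad S^{-1}=X+\Sigma',\qquad X(M-S)=0,
\]
together with equality in (\ref{lmi}) at every $(q,v)=(V_qy,V_vy)$.

Take coordinates in which $M=I$ and $S=\diag(S_1,I)$ with $S_1<I$. Then $X=\diag(0,X_2)$, $\Sigma=\diag(I,I-X_2)$ and $\Sigma'=\diag(S_1^{-1},I-X_2)$. So $\Sigma$ and $\Sigma'$ have a common range $\U$. As forms on $\U$, with inverses and determinants taken on $\U$,
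\begin{equation}\label{G}
G:=\Sigma^{-1}-M=\Sigma'^{-1}-S\ge0,\qquad \det\Sigma'/\det\Sigma=1/\det S_1 .
\end{equation}

Write $V_q=\Sigma^{1/2}O$ and $V_e=\Sigma'^{1/2}O'$, where $O$ and $O'$ map onto $\U$ and $OO^T=O'O'^T=I_\U$. The singular value decomposition of $OO'^T$ gives orthonormal bases $(f_i)$ and $(f_i')$ of the ranges of $O^T$ and $O'^T$, with $f_i^Tf_j'=0$ for $i\ne j$ and $\sigma_i:=f_i^Tf_i'\ge0$. Put $y_i=(f_i+f_i')/(1+\sigma_i)$. Then the vectors $Oy_i=Of_i$ form an orthonormal basis of $\U$, and so do the vectors $O'y_i=O'f_i'$.

Define $L$ on $\U$ by $LV_qy_i=V_vy_i$. Then $A_LV_qy_i=V_ey_i$, so $A_L$ maps $\U$ onto $\U$ and
\[
\|A_Lq\|_{\Sigma'^{-1}}^2=\|q\|_{\Sigma^{-1}}^2\qquad(q\in\U).
\]
By (\ref{G}), $\log|\det A_L|=-\frac12\log\det S_1$, which is the value. Subtracting the equality case of (\ref{lmi}) at $(q,Lq)$ from the last display gives (\ref{trip}), with equality.

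\emph{Part (c).} If $(Y,Z)$ is feasible for $(\tilde A,\tilde D,\tilde C)$, then $(\Pi Y\Pi^T,\Pi Z\Pi^T)$ is feasible for the reduced system, and its cost is no larger.

Conversely, let $(Y,Z)$ be feasible for the reduced system. For $0<\epsilon<1$, the pair $Y_1=Y+\epsilon I$, $Z_1=(1-\epsilon)Z$ satisfies (\ref{dual}) strictly. In suitable coordinates $\tilde A=\left[\begin{smallmatrix}\hat A&0\\A_{21}&A_{22}\end{smallmatrix}\right]$ and $\tilde C=[\,\hat C\ \ 0\,]$. The block $A_{22}$ is Schur stable, since $\tilde A=A_*$ on the unobservable subspace. Take $Q>0$ with $Q-A_{22}QA_{22}^T=I$, and consider the pair $\diag(Y_1,tQ)$, $\diag(Z_1,tQ)$.

In the difference of the two sides of (\ref{dual}), the only term that depends on $t$ is $tI$ in the diagonal block of the unobservable states. The complementary diagonal block is positive definite. So the pair is feasible for large $t$. Its cost tends to that of $(Y,Z)$ as $\epsilon\to0$.
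\end{proof}

\section{}\label{A2}
\begin{proof}[Proof of Lemma \ref{l2}]
Put $\eta=1/(r+1)$, and take a maximal $\eta$-separated subset $\mathcal{N}$ of the ellipsoid. Comparing volumes gives $|\mathcal{N}|\le(1+2/\eta)^r2^V$. It suffices to cover $\mathcal{N}$ by balls of radius $1-\eta$. After rescaling, we must cover by unit balls $|\mathcal{N}|$ points $x$ with $\sum_ix_i^2/d_i^2\le1$, where $d_i=(1+1/r)a_i$. Note that $\prod_id_i\le3\cdot2^V$ and $\theta_i:=1-d_i^{-2}\ge\eta$.

Draw $\sigma$ uniformly from $(0,4/\sqrt\eta\,]$. Given $\sigma$, draw a centre $c$ with independent coordinates $c_i\sim N\big(0,\sigma^2(d_i^2-1)\big)$. Fix one of the points $x$. Multiplying the conditional density of $c$ by
\[
\Big(\prod_id_i\Big)\exp\frac{\sum_ix_i^2/d_i^2-\|x-c\|^2}{2\sigma^2}
\]
gives the density of $(\theta_ix_i+\sigma\sqrt{\theta_i}\,\zeta_i)_i$, where $\zeta$ is a standard Gaussian vector. Put $f(\sigma)=\big\|(x_i/d_i^2-\sigma\sqrt{\theta_i}\,\zeta_i)_i\big\|$. This change of measure gives
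\[
\Pr(\|x-c\|\le1)\ \ge\ \frac{\exp(-1/2)}{\prod_id_i}\,\Pr\big(1-\sigma^2\le f(\sigma)^2\le1\big),
\]
where $\sigma$ and $\zeta$ are independent.

With probability at least $1/3$ we have $\frac12\le\|\zeta\|\le2\sqrt r$. For such $\zeta$ the function $f$ is $2\sqrt r$-Lipschitz, with $f(0)\le1-\eta$ and $f(4/\sqrt\eta)>1$. The first point $\sigma_0$ at which $f=1$ is thus at least $\sigma_1=\eta/(2\sqrt r)$. On the interval of length $\sigma_1^2/(16\sqrt r)$ that ends at $\sigma_0$, we have $1\ge f^2\ge1-\sigma_1^2/4\ge1-\sigma^2$.

It follows that $x$ is covered with probability at least $p=(2r)^{-C_0}2^{-V}$. By the union bound, $\lceil p^{-1}\ln(2|\mathcal{N}|)\rceil$ independent centres cover all the points with positive probability. This number satisfies the stated bound.
\end{proof}

\section{}\label{A3}
\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Part (a).} For the first bound we may assume that $A$ is invertible. Fix a controller that is robustly stabilizing against (\ref{par}) and has finite $N_T$. Put $\kappa=\operatorname{tr}E(I-E)^{-1}$ and $d=\det(I-E)$. Then $\ln(1/d)\le\kappa\le n\delta/(1-\delta)$. If $\kappa\le1$, the claim follows from the classical bound $\log|\det A|$, obtained with $w=0$. So assume $\kappa>1$, which implies $\delta>1/(n+1)$.

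For $j\in\mathbb{Z}$ put
\[
t_j=(1+1/\kappa)^j,\qquad \theta_j=\frac{t_j}{\delta(1+t_j)},\qquad \phi_j(y)=\|\theta_jE(I-\theta_jE)^{-1}y\| .
\]
On an eigenspace of $E$ with eigenvalue $s$, the matrix in $\phi_j$ equals $t_js/(\delta+t_j(\delta-s))$ times the identity. Hence $\phi_j\le\phi_{j+1}\le(1+1/\kappa)\phi_j$. If $y$ has a nonzero component in the top eigenspace, then $\phi_j(y)$ runs from $0$ to $\infty$.

At time $k$ let $y_k=Ax_k+Bu_k$, and let $j_k$ be the largest index with $\phi_{j_k}(y_k)\le\|Ex_k\|$. Choose $w_k$ so that $x_{k+1}=(I-\theta_{j_k}E)^{-1}y_k$. Then $\|w_k\|=\phi_{j_k}(y_k)$, so (\ref{par}) holds, and
\begin{equation}\label{th}
\theta_{j_k}\|Ex_{k+1}\|\ge\|Ex_k\|/(1+1/\kappa).
\end{equation}
For each of the countably many strings of controls and indices, $y_k$ is an invertible affine function of $x_0$. So this rule is defined at all times for almost every $x_0$.

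Restrict attention to $\frac12\le\|x_0\|\le1$. The states are uniformly bounded, so (\ref{th}) gives $\prod_{k<T}\theta_{j_k}^\kappa\ge c\,3^{-T}$, with $c>0$ independent of $T$. The initial states that share a string of $T$ controls and indices lie in a set of volume $O\big(|\det A|^{-T}\prod_{k<T}\det(I-\theta_{j_k}E)\big)$. Multiply this bound by $c^{-1}3^T\prod_{k<T}\theta_{j_k}^\kappa\ge1$ and sum over all strings. For some $c'>0$ we obtain
\begin{equation}\label{cnt}
N_T\ge c'\left(\frac{|\det A|}{3\Lambda}\right)^T,\qquad \Lambda=\sum_{j\in\mathbb{Z}}\theta_j^\kappa\det(I-\theta_jE).
\end{equation}

The function $\kappa\ln\theta+\ln\det(I-\theta E)$ is concave and stationary at $\theta=1$, so each term of $\Lambda$ is at most $d$. We split the sum into three ranges.
\begin{itemize}
\item If $t_j\le\delta d$, the term is at most $t_j/\delta$. These terms sum to at most $(1+\kappa)d$.
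\item If $t_j\ge\delta^{-\kappa}/d$, the term is at most $\delta^{-\kappa}/t_j$. These terms also sum to at most $(1+\kappa)d$.
\item At most $1+2\kappa\big(2\kappa+(\kappa+1)\ln(n+1)\big)$ terms remain.
\end{itemize}
Thus $\Lambda\le d\,\big(2n/(1-\delta)\big)^{C_0}$, and (\ref{cnt}) gives $R_p^*\ge R_1-\gamma$.

Now let $F=\delta^2I$, and assume $R_2>0$. Let the rows of $\Pi_1$ be an orthonormal basis of the real invariant subspace of $A^T$ for the eigenvalues of modulus greater than $1-\delta$. Then $\Pi_1A=A_1\Pi_1$, where $A_1$ has exactly these eigenvalues. Any $w_k=\Pi_1^Tw_k'$ with $\|w_k'\|\le\delta\|\Pi_1x_k\|$ satisfies (\ref{par}). The preceding argument, applied to $\Pi_1x$ with $x_0$ in the range of $\Pi_1^T$, gives $R_p^*\ge R_2-\gamma$.

\emph{Part (b).} For $B=D=I$, Assumption \ref{as} holds with $P=F$. Take $S=E(I-E)$, so that $P+S=E$. Maximizing over $w$ shows that the matrix inequality in (\ref{prog}) is equivalent to $M\ge M_0:=A^TE(I-E)^{-1}A$.

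If $M_0\ge S$, the choice $M=M_0$ gives $\R\le R_1$, and Corollary \ref{c2} gives equality. If $F=\delta^2I$ and $A$ is normal, let $M$ be the eigenvalue-wise maximum of $M_0$ and $S$. This gives $\R\le R_2$. The triple in the proof of Corollary \ref{c2} now has $A_L=A/(1-\delta)$. Its restriction to the invariant subspace for $|\lambda_i|>1-\delta$ gives $\R\ge R_2$. The final inequalities follow from part (a), from $R_p^*\le R^*$ and from Theorem \ref{t2}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{tkp} N. S. Tripathy, I. N. Kar and K. Paul, ``Stabilization of uncertain discrete-time linear system via limited information,'' arXiv:1512.07201, 2015.
\bibitem{ne} G. N. Nair and R. J. Evans, ``Exponential stabilisability of finite-dimensional linear systems with limited data rates,'' \emph{Automatica}, vol. 39, 2003.
\bibitem{tm} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
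\bibitem{phat} V. N. Phat, J. Jiang, A. V. Savkin and I. R. Petersen, ``Robust stabilization of linear uncertain discrete-time systems via a limited capacity communication channel,'' \emph{Syst. Control Lett.}, vol. 53, 2004.
\bibitem{mde} N. C. Martins, M. A. Dahleh and N. Elia, ``Feedback stabilization of uncertain systems in the presence of a direct link,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{oi} K. Okano and H. Ishii, ``Minimum data rate for stabilization of linear systems with parametric uncertainties,'' arXiv:1405.5932, 2014.
\bibitem{mkh} V. Malik, V. Kostina and B. Hassibi, ``Rate-cost trade-offs in H-infinity control with initial state uncertainty,'' arXiv:2609.21270, 2026.
\bibitem{tem} T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
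\bibitem{kh} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{pus} I. R. Petersen, V. A. Ugrinovskii and A. V. Savkin, \emph{Robust Control Design Using $H^\infty$ Methods}. Springer, 2000.
\bibitem{bb} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.
\bibitem{bl} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{akg} M. Athans, R. Ku and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{nfze} G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proc. IEEE}, vol. 95, 2007.
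\bibitem{trz} M. S. Tomar, M. Rungger and M. Zamani, ``Invariance feedback entropy of uncertain control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{kmp} C. Kawan, A. S. Matveev and A. Y. Pogromsky, ``Remote state estimation problem: Towards the data-rate limit along the avenue of the second Lyapunov method,'' \emph{Automatica}, vol. 125, 2021.
\bibitem{ran} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol. 28, 1996.
\bibitem{dpp} I. Dumer, M. S. Pinsker and V. V. Prelov, ``On coverings of ellipsoids in Euclidean spaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{rog} C. A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol. 4, 1957.
\end{thebibliography}
\end{document}
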